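# How precisely must a population structure be known to predict cooperation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The social behaviors that evolve in a population depend on who interacts with whom. For Death-Birth updating and weak selection, the critical benefit-to-cost ratio of any weighted graph can be calculated from coalescence times. But the weights of a real network are known only approximately, and it has been unclear how much accuracy the calculation needs. Here we address this question for relative errors in the weights. If every weight changes by a factor of at most $e^{\epsilon}$, with $\epsilon\le1$, we prove that the reciprocal of the critical ratio changes by $O\big(\epsilon\sqrt{\log(4K/\gamma)\log(2K)}\big)$, where $\gamma$ is the spectral gap and $K$ is the ratio of the largest to the smallest weighted degree. For unweighted graphs with $N$ vertices and bounded degree, this is $O(\epsilon\sqrt{\log N})$. The scale $1/\sqrt{\log N}$ is sharp. For each $k\ge4$ we construct such graphs on which any $\epsilon\gg1/\sqrt{\log N}$ suffices to send the critical ratio either to $3$ or to $k$. On suitable weighted graphs it can be sent to $1$ or made unbounded. On other constructed graphs, even small, independent, unbiased errors reverse the prediction. Consequently, no rule that depends uniformly continuously on the weights can approximate the critical ratio on all large networks.

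---

Population structure shapes the evolution of social behavior. In evolutionary graph theory [2], individuals occupy vertices, and weighted edges specify how often they interact and replace one another. On large regular graphs of degree $k$, weak selection under Death-Birth updating favors cooperation when the benefit-to-cost ratio exceeds $k$ [3,4]. Allen et al. [1] found the exact condition for every weighted graph and applied it to human and animal networks.

Their result raises two questions. Can the exact condition be trusted when the weights are measured with error? And can it be replaced, for large populations, by a simpler structural rule? Approximations based on degree statistics have been proposed [5,6], and spectral bounds are known for isothermal graphs [7]. On the other hand, the outcome can be changed by adding a few edges [1,8] or by designing the weights [9]. For constant selection, fixation probabilities on nearly isothermal graphs are robust [10]. For games on general graphs, the standard perturbation bounds say little. The conditioning of the equations for coalescence times deteriorates with the inverse spectral gap [11]. Entrywise bounds for Markov chains [12] lose a factor proportional to the number of states, which here is of order $N^2$.

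Here we show that the sensitivity is only logarithmic, and that it is nevertheless unbounded.

We use the model of [1]. A connected, undirected graph has weights $w_{ij}$ and weighted degrees $w_i=\sum_jw_{ij}$. Individuals receive the edge-weighted average payoff of a game played with their neighbors. At each step a random individual dies. Its neighbors compete for the vacancy in proportion to edge weight times reproductive rate. Selection is weak, and mutants arise at a uniformly chosen vertex.

Ancestral lineages step from $i$ to $j$ with probability $p_{ij}=w_{ij}/w_i$. Their coalescence times satisfy $\tau_{ii}=0$ and

$$
\tau_{ij}=1+\frac12\sum_k\big(p_{ik}\tau_{kj}+p_{jk}\tau_{ik}\big),\qquad i\ne j. \tag{1}
$$

Let $t_n$ be the mean of $\tau_{ij}$ over the two ends of a stationary $n$-step random walk, and put

$$
\theta=\frac1{(b/c)^*}=\frac{t_3-t_1}{t_2},\qquad \sigma=\frac{1+\theta}{1-\theta}. \tag{2}
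$$

A donation with benefit $b>0$ and cost $c>0$ is favored if $c/b<\theta$ and disfavored if $c/b>\theta$. The structure coefficient $\sigma$ [13] gives the corresponding condition for every $2\times2$ game [1]. We work with $\theta$ because it stays finite when $(b/c)^*$ does not.

Call $G'$ an *$\epsilon$-reweighting* of $G$ if it has the same edges and each weight differs by a factor of at most $e^\epsilon$. Our first result (Theorem 1) holds for every connected weighted graph with $N\ge3$ and every $\epsilon\le1$:

$$
|\theta'-\theta|\le C\epsilon\sqrt{\log(4K/\gamma)\,\log(2K)},\qquad 
\left|\log\frac{1+\sigma'}{1+\sigma}\right|\le C\epsilon\log(4K/\gamma). \tag{3}
$$

The constant $C$ is absolute, and the population size does not appear. On expanders with comparable degrees, a fixed accuracy in the weights therefore gives a fixed accuracy in $\theta$, however large the population. On any unweighted graph of bounded degree, errors $\epsilon\ll1/\sqrt{\log N}$ have a vanishing effect on $\theta$.

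Our second result (Theorem 2) shows that this tolerance cannot be improved. For each $k\ge4$ there are arbitrarily large unweighted graphs of maximum degree $k+1$ with two $\epsilon$-reweightings for which

$$
(b/c)^*=3+O_k\big(N^{-\alpha\epsilon^2}\big)\qquad\text{and}\qquad (b/c)^*=k+O_k\big(N^{-\alpha\epsilon^2}\big). \tag{4}
$$

Here $\alpha>0$ is absolute. Once $\epsilon\gg1/\sqrt{\log N}$, every fixed donation game with $3<b/c<k$ has opposite outcomes on the two graphs. If we start from a weighted graph, one reweighting can have $\theta\to1$, so that any fixed donation with a net benefit is favored. The other can have $\theta\to0$, as in a large well-mixed population.

The reason lies in where common ancestors live. Let $\nu_i$ be the probability that two stationary lineages first meet at $i$. Let $p_i=\sum_jp_{ij}p_{ji}$, which measures the strength of pairwise ties at $i$. For a graph without self-loops and with $N\ge4K$, the formula of [1] gives

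$$
\theta=\frac{\sum_i\nu_ip_i/w_i}{\sum_i\nu_i/w_i}+O(K/N). \tag{5}
$$

A small reweighting barely changes $p_i$ or $w_i$, but it can move $\nu$. Intuitively, two lineages approach each other through up to about $\log(1/\gamma)$ scales. At each scale the reweighting can bias their destination by about $\epsilon$. A sequence of $n$ coins with bias $\epsilon$ becomes distinguishable from a fair sequence when $\epsilon\sqrt n\gg1$. Beyond that point, nearly all common ancestry can be moved from regions with strong ties to regions without them.

As $\epsilon\to0$, the two graphs in (4) have asymptotically equal weighted degrees, cut weights, effective resistances, Laplacian eigenvalues and values of $p_i$. No rule that responds uniformly continuously to the weights can tell them apart (Corollary 2). The perturbation also need not be chosen deliberately. There are unweighted graphs of bounded degree on which independent errors of mean zero, of any fixed small size, move the critical ratio from near $3$ to near $k$ with high probability (Theorem 3).

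The upper bound uses an entropy identity for a pair of potentials. It is in the tradition of Moser's logarithmic gradient estimate [14], entropy methods for random walks [15], and localization bounds for electrical flows [16]. The examples use hierarchical migration, as in [17]. The idea that perturbations at many scales can displace a hitting distribution comes from the theory of singular elliptic measures [18].

These results have limits. They concern weak selection and relative errors on known edges. The examples are designed and very large, so they do not show that any empirical network is fragile. We do not determine the best dependence on $K$. For independent errors, we place the worst-case tolerance on bounded-degree graphs only between $(\log N)^{-1/2}$ and $(\log N)^{-1/4}$.

In summary, the coalescence formula tolerates far larger errors than general bounds suggest, and for bounded-degree graphs we have found the exact order of its worst-case tolerance. Strong pairwise ties promote cooperation to the extent that common ancestors live among them. In a large population, arbitrarily small changes to the network can decide whether they do.

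## Appendix A. Model and notation

### A.1 Graph

The graph $G$ is connected and undirected, with $N\ge3$ vertices. Self-loops are allowed. We write $W=\sum_iw_i$, $\pi_i=w_i/W$, $P=(p_{ij})$ and $D=\operatorname{diag}(w_i)$. The Laplacian is $\Delta=D(I-P)$.

The degree ratio is $K=\max_iw_i/\min_iw_i$, so that $1/(NK)\le\pi_i\le K/N$. The spectral gap $\gamma\in(0,2]$ is the smallest nonzero eigenvalue of $I-P$. An $\epsilon$-reweighting changes $K$ by a factor of at most $e^{2\epsilon}$. By the min–max principle, the same holds for each eigenvalue of $I-P$.

The letter $C$ denotes absolute constants that may change from line to line.

### A.2 Coalescence times

Let $\tau_i^+=1+\sum_jp_{ij}\tau_{ij}$ be the remeeting time at $i$. Put

$$
\mu_i=\pi_i\tau_i^+,\qquad \nu_i=\pi_i^2\tau_i^+,\qquad \mu(f)=\sum_i\mu_if_i .
$$

With $w$ the vector of weighted degrees, Eq. (1) becomes

$$
\tfrac12(\Delta\tau D+D\tau\Delta)=ww^{\mathsf T}-W^2\operatorname{diag}(\nu). \tag{6}
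$$

Summing all entries gives $\sum_i\nu_i=1$. By reversibility, $\nu$ is the meeting distribution described in the main text. The proofs use only its definition here.

Allen et al. [1] prove condition (2) and the identities

$$
t_1=\sum_i\mu_i-1,\qquad t_2=\sum_i\mu_i(1+p_{ii})-2,\qquad t_3=\sum_i\mu_i(1+p_{ii}+p_i)-3 .
$$

Set $\Theta=t_1+t_2-t_3$. Since $\sum_i\mu_i\pi_i=1$, we have

$$
t_2=\sum_i\mu_i(1+p_{ii}-2\pi_i),\qquad \Theta=\sum_i\mu_i(1-p_i),\qquad 1+\sigma=\frac2{1-\theta}=\frac{2t_2}{\Theta}. \tag{7}
$$

Both coefficients are sums of nonnegative terms:

$$
1+p_{ii}-2\pi_i=\sum_{j,k\ne i}\frac{w_{jk}}W+p_{ii}\sum_{j\ne i}\pi_j,\qquad 1-p_i=\sum_j\sum_{k\ne i}p_{ij}p_{jk}. \tag{8}
$$

In particular $\Theta>0$, because $G$ contains a path on three vertices.

Without self-loops, $\theta=(\mu(p)-2)/(\mu(1)-2)$. Since $\mu(1)=\sum_i\nu_i/\pi_i\ge N/K$, this gives Eq. (5).

### A.3 Random walks

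Let $\mathcal R_{ij}$ be the effective resistance between $i$ and $j$. It is the least constant such that

$$
(\varphi_i-\varphi_j)^2\le\mathcal R_{ij}\,\varphi^{\mathsf T}\Delta\varphi\qquad\text{for all }\varphi . \tag{9}
$$

For a continuous-time reversible chain, the largest expected meeting time of two independent copies is at most the largest expected hitting time [19, Proposition 14.5]. The times in (1) are twice the meeting times of rate-one walks, and commute times equal $W\mathcal R_{ij}$. Combining these facts with (9) and the variational definition of $\gamma$ gives

$$
\tau_{\max}\le2W\mathcal R_{\max},\qquad \frac1\gamma\le W\mathcal R_{\max}\le\frac{2NK}\gamma . \tag{10}
$$

## Appendix B. Perturbation of reversible absorbing chains

Let $\Omega$ be a finite set with symmetric conductances $h_{xy}\ge0$ and killing coefficients $\kappa_x\ge0$. Suppose that every connected component contains a point with $\kappa_x>0$. Define

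$$
(Mu)_x=\kappa_xu_x+\sum_yh_{xy}(u_x-u_y).
$$

Then $M$ is symmetric and invertible. Its inverse has nonnegative entries, which are positive within each component. For nonnegative sources $r$ and $s$, put

$$
u=M^{-1}r,\qquad v=M^{-1}s,\qquad Z=\langle s,u\rangle=\langle r,v\rangle .
$$

When $Z>0$, define

$$
A_u=\log\frac{e\|s\|_1\|u\|_\infty}{Z},\qquad A_v=\log\frac{e\|r\|_1\|v\|_\infty}{Z}.
$$

Both are at least $1$.

**Lemma 1.** *Let $h,\kappa,r,s$ depend smoothly on a parameter. Suppose that each entry is either identically zero, or positive with logarithmic derivative at most $\rho$ in absolute value. If $Z>0$, then*

$$
|\dot Z|\le7\rho Z\sqrt{A_uA_v}.
$$

*Proof.* Components on which $u$ or $v$ vanishes contribute to neither $Z$ nor $\dot Z$. Discarding them can only decrease $A_u$ and $A_v$, so we assume $u,v>0$.

Differentiation gives $\dot Z=\langle\dot s,u\rangle+\langle\dot r,v\rangle-\langle v,\dot Mu\rangle$. Hence $|\dot Z|\le2\rho Z+\rho Y$, where

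$$
Y=\sum_x\kappa_xu_xv_x+\sum_{\{x,y\}}h_{xy}\,|u_x-u_y|\,|v_x-v_y| .
$$

Without the absolute values, this expression equals $\langle v,Mu\rangle=Z$. Therefore $Y=Z+2Y_-$, where

$$
Y_-=\sum_{(x,y):\ u_x>u_y,\ v_y>v_x}h_{xy}(u_x-u_y)(v_y-v_x).
$$

Let $\phi(a,b)=a\log(a/b)-a+b\ge0$. For $a\ge b>0$, Taylor's theorem gives $(a-b)^2\le2a\,\phi(a,b)$. For each pair in $Y_-$ we thus have

$$
(u_x-u_y)(v_y-v_x)\le2\sqrt{v_y\,\phi(u_x,u_y)}\,\sqrt{u_x\,\phi(v_y,v_x)} .
$$

By Cauchy–Schwarz, $Y_-\le2\sqrt{S_uS_v}$, where the following sums run over all ordered pairs:

$$
S_u=\sum_{x,y}h_{xy}v_y\,\phi(u_x,u_y),\qquad S_v=\sum_{x,y}h_{xy}u_y\,\phi(v_x,v_y).
$$

These sums can be evaluated. The equations $Mu=r$ and $Mv=s$ imply

$$
\sum_yh_{xy}(u_xv_y-v_xu_y)=v_xr_x-u_xs_x .
$$

Collecting the coefficient of each $\log u_x$ in $S_u$, we obtain

$$
S_u=\sum_x(v_xr_x-u_xs_x)\log u_x+\sum_yv_y(r_y-\kappa_yu_y).
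$$

The last sum is at most $Z$, and $\sum_xv_xr_x\log u_x\le Z\log\|u\|_\infty$. Jensen's inequality for the probability distribution $u_xs_x/Z$ gives

$$
\sum_xu_xs_x\log(1/u_x)\le Z\log(\|s\|_1/Z).
$$

Thus $S_u\le ZA_u$, and by symmetry $S_v\le ZA_v$. It follows that $|\dot Z|\le\rho Z\big(3+4\sqrt{A_uA_v}\big)$. ∎

## Appendix C. Bounds on the change in $(b/c)^*$ and $\sigma$

We begin with two estimates for a fixed graph. The inequality $\sigma\ge0$ is already in [1].

**Lemma 2.** *We have $0\le\sigma\le2/\gamma$ and $t_2\ge N/(48K^3)$.*

*Proof.* Let $\varphi=(I+P)\mathbf 1_i$. Its variance under $\pi$ is $\pi_i(1+2p_{ii}+p_i-4\pi_i)$. Also,

$$
\gamma\operatorname{Var}_\pi\varphi\le\langle\mathbf 1_i,(I+P)(I-P^2)\mathbf 1_i\rangle_\pi\le2\pi_i(1-p_i).
$$

Multiplying by $\tau_i^+$ and summing over $i$ gives $0\le\gamma(t_2+t_3-t_1)\le2\Theta$. This is the first claim.

If $N\ge4K$, then $t_2\ge N/K-2\ge N/(2K)$. Otherwise, keep only the term in (7) for a vertex of least weighted degree. It has $1/(NK)\le\pi_i\le1/3$ and $\mu_i\ge\pi_i$. Hence $t_2\ge1/(3NK)\ge N/(48K^3)$. ∎

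To apply Lemma 1, let $\Omega$ be the set of ordered pairs of distinct vertices. Multiplying (1) by $\pi_i\pi_j$ gives $M\tau=r$, with

$$
r_{ij}=\pi_i\pi_j,\qquad \kappa_{ij}=\tfrac12\pi_ip_{ij}(\pi_i+\pi_j),\qquad h_{(i,j),(k,j)}=h_{(j,i),(j,k)}=\tfrac12\pi_j\pi_ip_{ik}. \tag{11}
$$

Now let the weights vary, with logarithmic derivatives at most $1$ in absolute value. The logarithmic derivatives of $\pi_i$, $p_{ij}$ and $\pi_ip_{ij}$ are then at most $2$ in absolute value. Those of the quantities in (8) and (11) are at most $4$.

**Lemma 3.** *Along such a family, let $f$ be either coefficient in (8). Then*

$$
\big|(\log\mu(f))^{\boldsymbol\cdot}\big|\le C\sqrt{\log\frac{8eNK}{\gamma\,\mu(f)}\;\log\frac{2eNK}{\mu(f)}} .
$$

*Proof.* We have $0\le f_i\le2$. Put $s_{ij}=\frac12\pi_ip_{ij}(f_i+f_j)$ on $\Omega$. Then $\mu(f)=\sum_i\pi_if_i+Z$, where $Z=\langle s,\tau\rangle>0$.

Since $s\le2NK\kappa$ and $M\mathbf 1=\kappa$, we have $\|M^{-1}s\|_\infty\le2NK$. Moreover $\|r\|_1\le1$, $\|s\|_1\le2$ and $\tau_{\max}\le4NK/\gamma$. Lemma 1 gives

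$$
|\dot Z|\le C\sqrt{Z\log\frac{8eNK}{\gamma Z}}\ \sqrt{Z\log\frac{2eNK}{Z}} .
$$

Both factors increase with $Z$ on $(0,2NK]$, and $Z\le\mu(f)=\sum_i\nu_if_i/\pi_i\le2NK$. We may therefore replace $Z$ by $\mu(f)$ on the right. Finally, the derivative of $\sum_i\pi_if_i$ is at most $6\mu(f)$ in absolute value. ∎

**Theorem 1.** *Let $G$ be a connected weighted graph with $N\ge3$. Put $\Lambda=\log(4K/\gamma)$ and $H=\log\big(2K(1+\sigma)\big)$. Every $\epsilon$-reweighting $G'$ with $\epsilon\le1$ satisfies*

*(a)* $\displaystyle|\theta'-\theta|\le C\epsilon\sqrt{\Lambda\log(2K)}$;

*(b)* $\displaystyle\left|\log\frac{1+\sigma'}{1+\sigma}\right|\le C\big(\epsilon\sqrt{\Lambda H}+\epsilon^2\Lambda\big)$, *which is* $O(\epsilon\Lambda)$;

*(c)* $\displaystyle\big|\log(\tau'_{ij}/\tau_{ij})\big|\le C\epsilon\log(4NK/\gamma)$ *for all* $i\ne j$.

*Proof.* Interpolate on each edge by $w_{ij}(\lambda)=w_{ij}(w'_{ij}/w_{ij})^{\lambda/\epsilon}$, for $0\le\lambda\le\epsilon$. The degree ratio and the gap stay within a factor $e^2$ of their initial values. Using the initial values throughout affects only the constants.

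Put $H(\lambda)=\log\big(2K(1+\sigma(\lambda))\big)$. By Lemma 2 and Eq. (7), along the whole path,

$$
\frac{NK}{t_2}\le CK^4,\qquad \frac{NK}{\Theta}\le CK^4(1+\sigma),\qquad 1+\sigma\le\frac C\gamma .
$$

Apply Lemma 3 to $t_2$ and to $\Theta$. In both cases the first logarithm is at most $C\Lambda$, and the second is at most $CH(\lambda)$. Since $1+\sigma=2t_2/\Theta$,

$$
|\dot H|\le C\sqrt{\Lambda H(\lambda)} .
$$

Integration gives $\big|\sqrt{H(\epsilon)}-\sqrt{H(0)}\big|\le C\epsilon\sqrt\Lambda$. Together with $H\le C\Lambda$, this proves (b).

For (a), we use $\theta=1-2/(1+\sigma)$ and $\sigma\ge0$:

$$
|\dot\theta|=\frac{2|\dot H|}{1+\sigma}\le C\sqrt\Lambda\,\frac{\sqrt{\log(2K)+\log(1+\sigma)}}{1+\sigma}\le C\sqrt{\Lambda\log(2K)} .
$$

For (c), apply Lemma 1 with $s=\mathbf 1_{(i,j)}$. Then $Z=\tau_{ij}\ge1$. By the maximum principle, $v$ is largest at $(i,j)$, and $r_{ij}v_{ij}\le Z$. Therefore

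$$
A_u\le\log\frac{e\,\tau_{\max}}{\tau_{ij}},\qquad A_v\le\log\frac{e}{\pi_i\pi_j}. \tag{12}
$$

Both are at most $C\log(4NK/\gamma)$. Integration completes the proof. ∎

An unweighted graph has $1/\gamma\le N^3$ by (10). For bounded degree, part (a) thus gives $|\theta'-\theta|=O(\epsilon\sqrt{\log N})$.

**Corollary 1.** *Suppose that each weight is estimated by a Poisson count with mean proportional to that weight, and that all means are at least $m\ge C\log N$. With probability at least $1-1/N$, the value of $\theta$ computed from the counts has error at most $C\sqrt{\Lambda\log(2K)\log N/m}$.*

*Proof.* Chernoff's inequality and a union bound show that the rescaled counts form a $C\sqrt{\log N/m}$-reweighting with this probability. Apply Theorem 1(a). ∎

## Appendix D. Variations on the model

### D.1 Arbitrary mutation rates

Let the mutation probability be $0<\eta<1$, and put $\zeta=\eta/(1-\eta)$. The identity-by-descent probabilities of [1] satisfy $q_{ii}=1$ and, for $i\neq j$,

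$$
q_{ij}=\frac{1-\eta}2\sum_k(p_{ik}q_{kj}+p_{jk}q_{ik}).
$$

Hence $y=(1-q)/\zeta$ solves the system (11) with $\zeta r$ added to $\kappa$. On $\Omega$ we have $1/(1+\zeta)\le y\le\min(\tau_{\max},1/\zeta)$, so $\max y/\min y\le2\tau_{\max}$. The argument for (12) shows that Theorem 1(c) holds for every $1-q_{ij}$ with $i\ne j$, uniformly in $\eta$.

### D.2 Birth-Death updating

Under Birth-Death updating, a lineage steps from $i$ to $j$ at rate $w_{ij}/w_j$. This chain is reversible, with stationary distribution proportional to $1/w_i$. Let $U$ be the ratio of the largest to the smallest positive weight. All positive rates and stationary probabilities are at least $(NU)^{-C}$. The coalescence times of distinct vertices therefore lie between $1/(2N)$ and $(NU)^C$, by the hitting-time bound of Section A.3. The argument for (12) shows that an $\epsilon$-reweighting with $\epsilon\le1$ changes each of them by a factor of at most $(NU)^{C\epsilon}$.

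## Appendix E. Examples

### E.1 Hierarchical migration

Consider $2^n$ sites, labeled by $x\in\{0,1\}^n$. A *block* is the set of sites with a given prefix. A block $B$ with at least two sites has children $B_0$ and $B_1$, according to the next digit. For such a block define

$$
\psi_B=\frac{\mathbf 1_{B_0}-\mathbf 1_{B_1}}{\sqrt{|B|}},\qquad R_B=\frac{1+\xi s_B}{|B|^2},\qquad |\xi|\le\tfrac14 .
$$

Here $s_B=1$ if the prefix of $B$ ends in $0$, $s_B=-1$ if it ends in $1$, and $s_B=0$ if it is empty.

The functions $\psi_B$ and the constant $\psi_*=2^{-n/2}$ form an orthonormal basis. We treat $*$ as an extra block of size $2^n$ that strictly contains every other block, and we set $R_*=0$.

Let $\Delta_\xi=\sum_BR_B\psi_B\psi_B^{\mathsf T}$. If $B$ is the smallest block containing two distinct sites $x$ and $y$, then

$$
g^\xi_{xy}:=-\Delta_\xi(x,y)=\frac{R_B}{|B|}-\sum_{A\supsetneq B}\frac{R_A}{|A|}.
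$$

We have $\frac67|B|^{-3}\le g^0_{xy}\le|B|^{-3}$ and $|g^\xi_{xy}-g^0_{xy}|\le\frac87|\xi||B|^{-3}$. So $\Delta_\xi$ is a Laplacian, and

$$
\tfrac12\,8^{-n}\le g^\xi_{xy}\le1,\qquad \big|\log(g^\xi_{xy}/g^0_{xy})\big|\le2|\xi| . \tag{13}
$$

Let $T_\xi$ be the matrix of expected meeting times of two independent walks with jump rates $g^\xi$. It has zero diagonal. With $J$ the all-ones matrix, define $\nu_\xi$ by

$$
\Delta_\xi T_\xi+T_\xi\Delta_\xi=J-4^n\operatorname{diag}(\nu_\xi). \tag{14}
$$

Summing all entries shows that $\nu_\xi$ has total mass $1$.

**Lemma 4.** *The measure $\nu_\xi$ is a probability distribution, and $\nu_0$ is uniform. Let $\xi>0$. Under $\nu_\xi$, each of the first $n-1$ digits equals $0$ with probability at least $\frac12+\frac\xi{28}$, conditionally on the preceding digits. Under $\nu_{-\xi}$, the same holds for the digit $1$.*

*Proof.* For a signed measure $m$ on the sites, put

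$$
Q(m)=\sum_{(A,B)\ne(*,*)}\frac{\langle m,\psi_A\psi_B\rangle^2}{R_A+R_B}.
$$

Solving (14) in the basis $\psi$ gives

$$
T_\xi(x,x)=\text{const}-4^n\sum_{(A,B)\ne(*,*)}\frac{\langle\nu_\xi,\psi_A\psi_B\rangle\,\psi_A(x)\psi_B(x)}{R_A+R_B}.
$$

The left side is zero, so the gradient of $Q$ at $\nu_\xi$ is constant. The terms $(*,B)$ make $Q$ strictly convex on measures of total mass $1$. Hence $\nu_\xi$ is its unique minimizer among those measures.

Only nested blocks contribute to $Q$. Expanding gives

$$
Q(m)=\sum_{B\ne*}\Big[a_B\,m(B)^2+b_B\big(m(B_0)-m(B_1)\big)^2\Big],
$$

$$
a_B=\frac1{2(1+\xi s_B)},\qquad b_B=\frac2{|B|}\sum_{A\supsetneq B}\frac1{|A|(R_A+R_B)} .
$$

We have $a_B\le2/3$. Since $\sum_{A\supsetneq B}1/|A|=1/|B|$, we also have $b_B\le4a_B\le8/3$.

Let $E_B$ be the minimum of the sum of the terms indexed by $B$ and its sub-blocks, subject to $m(B)=1$. For a single site put $E_B=0$. The uniform measure on $B$ shows that $E_B\le\frac23(1+\frac12+\frac14+\cdots)=\frac43$.

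The remaining terms of $Q$ depend on the restriction of $m$ to $B$ only through $m(B)$. The minimizer therefore gives $B_0$ a fraction $(1+z_B)/2$ of the mass of $B$, where $z_B$ minimizes

$$
b_Bz^2+\tfrac14E_{B_0}(1+z)^2+\tfrac14E_{B_1}(1-z)^2 .
$$

Thus

$$
z_B=\frac{E_{B_1}-E_{B_0}}{4b_B+E_{B_0}+E_{B_1}} .
$$

In particular $|z_B|<1$, so $\nu_\xi$ is positive. Also $z_B=0$ if $\xi=0$ or $|B|=2$.

Now let $\xi>0$ and $|B|\ge4$. Identify $B_0$ with $B_1$ by flipping the digit that separates them. Corresponding proper sub-blocks have equal values of $R$, while $R_{B_0}>R_{B_1}$. Every coefficient in the definition of $E_{B_0}$ is therefore at most the corresponding coefficient for $E_{B_1}$. Hence

$$
E_{B_1}-E_{B_0}\ge a_{B_1}-a_{B_0}=\frac{\xi}{1-\xi^2}\ge\xi .
$$

The denominator of $z_B$ is at most $40/3$, so $z_B\ge\xi/14$. Flipping all digits exchanges $\xi$ and $-\xi$. ∎

From now on $n$ is even. Call a site *favorable* if most of its first $n-1$ digits are $0$, and let $F$ be the set of favorable sites. For $\xi>0$, Lemma 4, stochastic domination and Hoeffding's inequality give

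$$
1-\nu_\xi(F)=\nu_{-\xi}(F)\le e^{-(n-1)\xi^2/392}. \tag{15}
$$

### E.2 Joined islands

We now replace each site by an island. Fix $k\ge4$, and put $L=2^{qn}$ and $V=6kL^3$. The integer $q$ is a large absolute constant, and $n$ is large in terms of $k$ and $q$. We write $O^*(X)$ for a quantity bounded in absolute value by $2^{Cn}X$, where $C$ does not depend on $q$.

We consider graphs without self-loops, made of disjoint connected islands $I_x$ and one bridge for each pair of sites. The bridge for $x$ and $y$ is a connected network. It meets the rest of the graph only at its terminals $o_{xy}\in I_x$ and $o_{yx}\in I_y$, and all terminals are distinct. Such a graph *realizes* $\xi$ if:

1. All weighted degrees lie in $[1,3k]$.
2. Each island has total weighted degree $V(1+O(L^{-1/4}))$. Any two of its vertices are at effective resistance at most $L^{1/2}$.
3. Each bridge has $O^*(L)$ vertices and edge weights at least $1/2$. Its effective conductance between its terminals is $\rho\,g^\xi_{xy}L^{-1}(1+O(L^{-1/4}))$, where $\rho\in[1/2,2]$ is the same for all bridges.

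These conditions imply $L^3\le N\le2^{(3q+2)n}$.

**Lemma 5.** *In a graph that realizes $\xi$, every set of $O^*(L)$ vertices has $\nu$-mass $O^*(1/L)$. Moreover $1/\gamma=O^*(L^4)$, and*

$$
\sum_x|\nu(I_x)-\nu_\xi(x)|=O^*(L^{-1/4}).
$$

*Proof.* We have $W=O^*(V)$ and $\mathcal R_{\max}=O^*(L)$. By (10), both $\tau_{\max}$ and $1/\gamma$ are $O^*(LV)$. It follows that $\nu_i=\pi_i^2\tau_i^+=O^*(L/V)$ at every vertex. This proves the first two claims.

We next show that $\tau$ varies little within an island, on average. Let $\mathcal E_j=\tau_{\cdot j}^{\mathsf T}\Delta\,\tau_{\cdot j}$. Taking the entrywise inner product of (6) with $\tau$ gives

$$
\sum_jw_j\mathcal E_j=w^{\mathsf T}\tau w\le W^2\tau_{\max}.
$$

By (9), condition 2 and Cauchy–Schwarz,

$$
\sum_j\pi_j\max_{i,i'\in I_x}|\tau_{ij}-\tau_{i'j}|\le L^{1/4}(W\tau_{\max})^{1/2}=O^*(L^{3/4}V). \tag{16}
$$

Let $T_{xy}$ be the average of $\tau_{ij}$ over $I_x\times I_y$, with weights $w_iw_j$. Each island has $\pi$-mass at least $2^{-n-1}$. Restricting (16) to $j\in I_x$ and taking $i'=j$ gives $T_{xx}=O^*(L^{3/4}V)$.

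Let $\chi_x$ equal $1$ on $I_x$ and $0$ on the other islands, and let it be harmonic inside the bridges. Then $0\le\chi_x\le1$. Write $G_{xz}$ for the conductance of the bridge between $I_x$ and $I_z$. We have

$$
\Delta\chi_x=\sum_{z\ne x}G_{xz}\big(\mathbf 1_{o_{xz}}-\mathbf 1_{o_{zx}}\big). \tag{17}
$$

For every $i\in I_x$, Eq. (16) and condition 2 give

$$
(\tau D\chi_y)_i=V\,T_{xy}+O^*(L^{3/4}V^2). \tag{18}
$$

The vertices inside bridges contribute only $O^*(L^2V)$ to the left side of (18).

Multiply (6) by $\chi_x^{\mathsf T}$ on the left and by $\chi_y$ on the right, and divide by $V^2$. On the left use (17), (18) and condition 3. On the right use that the bridges have $\nu$-mass $O^*(1/L)$. With $\hat T=\rho T/(2LV)$, we obtain, entrywise,

$$
\Delta_\xi\hat T+\hat T\Delta_\xi=J-4^n\operatorname{diag}\big(\nu(I_x)\big)+O^*(L^{-1/4}),\qquad \hat T_{xx}=O^*(L^{-1/4}).
$$

Subtract (14). Off the diagonal, $\hat T-T_\xi$ solves a Dirichlet problem for the pair of walks, with source and boundary values $O^*(L^{-1/4})$. By (13), this pair is absorbed at rate at least $8^{-n}$ from every state. The maximum principle gives $\hat T-T_\xi=O^*(L^{-1/4})$. The diagonal entries of the subtracted equation now give the last claim. ∎

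We fix $q$ so large that all errors of order $O^*(L^{-1/4})$ or $O^*(1/L)$ below are at most $2^{-5n}$. We also require that $\gamma\ge N^{-2}$, and that the bridges used below have at most $\sqrt N$ edges in total. The error in Eq. (5) is then at most $2^{-5n}$ as well.

### E.3 Reversal by small changes in the weights

**Theorem 2.** *There is an absolute constant $\alpha>0$ with the following property. In each case below, there are arbitrarily large graphs $G$ for which the statement holds for every $0<\epsilon\le1$.*

*(a) For any fixed $k\ge4$, the graph $G$ is unweighted, with maximum degree $k+1$. It has $\epsilon$-reweightings $G^\pm$, which alter at most $\sqrt N$ edges, such that*

$$
(b/c)^*(G^+)=3+O_k(N^{-\alpha\epsilon^2}),\qquad (b/c)^*(G^-)=k+O_k(N^{-\alpha\epsilon^2}).
$$

*(b) The graph $G$ is weighted, with $K=2$, $\gamma\ge N^{-2}$ and $\sigma=3+o(1)$. It has $\epsilon$-reweightings $G^\pm$ such that*

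$$
1-\theta(G^+)\le CN^{-\alpha\epsilon^2},\qquad |\theta(G^-)|\le CN^{-\alpha\epsilon^2}.
$$

*(c) The graph $G$ is weighted, with $K=2$ and $\gamma\ge N^{-2}$. It has an $\epsilon$-reweighting that multiplies $1+\sigma$ by at least $(1-o(1))N^{\alpha\epsilon}$.*

*Proof.* Given the islands, form a graph $G^\xi$ as follows. The bridge between $I_x$ and $I_y$ is a path with $\lceil L/g^0_{xy}\rceil$ edges, each of weight $g^\xi_{xy}/g^0_{xy}$. These bridges satisfy condition 3 with $\rho=1$.

Put $G=G^0$ and $G^\pm=G^{\pm\epsilon/4}$. The bridges of $G$ are unweighted, and by (13) the graphs $G^\pm$ are $\epsilon$-reweightings of $G$. For small enough $\alpha$, both $2^{-5n}$ and the bound (15) at $\xi=\epsilon/4$ are at most $N^{-\alpha\epsilon^2}$.

(a) At favorable sites use unweighted $3$-regular islands with $V/3$ vertices. At the other sites use unweighted $k$-regular islands with $V/k$ vertices. For fixed degree at least $3$, regular graphs of logarithmic diameter exist on every sufficiently large even number of vertices [20]. With this choice, $G^\xi$ realizes $\xi$.

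Exclude the bridges and the neighbors of terminals, which together have $O^*(L)$ vertices. At every remaining vertex, $p_i=1/3$ on favorable islands and $p_i=1/k$ on the others. By Lemma 5 and (15), all but $O(N^{-\alpha\epsilon^2})$ of $\nu$ lies on vertices of the first kind in $G^+$, and on vertices of the second kind in $G^-$. Eq. (5) gives

$$
\theta(G^+)=\tfrac13+O_k(N^{-\alpha\epsilon^2}),\qquad \theta(G^-)=\tfrac1k+O_k(N^{-\alpha\epsilon^2}).
$$

All $p_i$, and hence $\theta$, are bounded below by a positive constant depending on $k$. We may therefore take reciprocals.

(b) Take $k=4$, and let each island be a complete graph on $m=V/3$ vertices. We use two kinds of island.

- In a *diffuse* island, every edge has weight $3/(m-1)$.
- In a *paired* island, every edge has weight $\eta/(m-1)$, where $\eta=2^{-5n}$. The edges of a perfect matching receive an additional weight $3-\eta$.

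Both kinds have weighted degree $3$ and effective resistances at most $2/\eta\le L^{1/2}$. So $G^\xi$ realizes $\xi$. The weighted degrees of $G$ are $2$, $3$ and $4$, which gives $K=2$.

Apart from terminals and their partners, $p_i\ge1-\eta$ in a paired island and $p_i\le1/(m-1)$ in a diffuse island. Let $S$ be the set of sites with diffuse islands. Eq. (5) and Lemma 5 give

$$
1-\theta(G^\xi)=\nu_\xi(S)+O(2^{-5n}). \tag{19}
$$

Choose $S$ to be the complement of $F$. Then $\nu_0(S)=1/2$, so $\sigma(G)=3+o(1)$. The bounds for $G^\pm$ follow from (15).

(c) Use the same two kinds of island, with $S=\{00\cdots0\}$. By Lemma 4, and because the last digit is unbiased,

$$
\nu_0(S)=2^{-n},\qquad \nu_{-\epsilon/4}(S)\le2^{-n}(1-\epsilon/56)^{n-1}.
$$

The error in (19) is negligible compared with both right-hand sides. Since $1+\sigma=2/(1-\theta)$, passing from $G$ to $G^-$ multiplies $1+\sigma$ by at least $(1-o(1))e^{(n-1)\epsilon/56}$. ∎

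In all three cases $K$ is bounded and $\Lambda=O(\log N)$. Part (a), with $\epsilon$ a large multiple of $1/\sqrt{\log N}$, shows that the factor $\sqrt\Lambda$ in Theorem 1(a) is necessary. Part (b) shows that the term $\epsilon^2\Lambda$ in Theorem 1(b) is attained when $H$ is bounded. Part (c) shows that the overall bound $O(\epsilon\Lambda)$ is attained.

**Corollary 2.** *Fix $k\ge4$. Let $\Phi$ be a real function on connected graphs with maximum degree at most $k+1$ and edge weights in $[1/2,2]$. Suppose that $\epsilon$-reweightings change $\Phi$ by at most $\omega(\epsilon)$, where $\omega$ does not depend on the graph and $\omega(\epsilon)\to0$ as $\epsilon\to0$. Then there are arbitrarily large graphs in this class with*

$$
|\Phi-(b/c)^*|\ge\frac{k-3}2-o(1).
$$

*Proof.* Take $\epsilon=(\log N)^{-1/3}$ in Theorem 2(a). Then $\Phi(G^+)-\Phi(G^-)\to0$, while the two critical ratios tend to $3$ and $k$. ∎

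### E.4 Reversal by independent errors

**Theorem 3.** *There is an absolute constant $\alpha>0$ with the following property. Fix $k\ge4$. For every sufficiently large even $n$ and every $0<\epsilon\le1/2$, there is an unweighted graph with maximum degree at most $k+2$, with $\log N$ of order $n$, and with*

$$
(b/c)^*=3+O_k(N^{-\alpha\epsilon^4}).
$$

*Replace each of its weights independently by $1-\epsilon$ or $1+\epsilon$, with equal probability. With probability tending to $1$ as $n\to\infty$, uniformly in $\epsilon$, the resulting graph has*

$$
(b/c)^*=k+O_k\big(\epsilon+N^{-\alpha\epsilon^4}\big).
$$

*Proof.* Use the islands of Theorem 2(a). Build each bridge from two kinds of unit joined in series: a single edge, and a four-cycle entered and left at opposite corners. Both have resistance $1$ before the perturbation.

Afterwards, a single edge has expected resistance $r=1/(1-\epsilon^2)$. If the two arms of a four-cycle have resistances $X$ and $Y$, its resistance is

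$$
\frac{XY}{X+Y}=\frac{X+Y}4-\frac{(X-Y)^2}{4(X+Y)} .
$$

Here $X+Y\le8$, $\mathbb E(X+Y)=4r$ and $\mathbb E(X-Y)^2=4\epsilon^2r^2$. So a four-cycle has expected resistance at most $r(1-\epsilon^2/8)$. By mixing the two kinds in a bridge of at least $L$ units, we can obtain any expected resistance per unit in $[r(1-\epsilon^2/8),\,r]$, up to $O(1/L)$.

Put $\xi=\epsilon^2/64$ and $\rho=e^{4\xi}/r$. Give the bridge between $I_x$ and $I_y$ exactly $\lceil L/g^\xi_{xy}\rceil$ units. Choose the mixture so that the expected resistance per unit is

$$
\frac{g^\xi_{xy}}{\rho\,g^{-\xi}_{xy}}+O(1/L).
$$

This is possible because, by (13), the target lies in $[re^{-8\xi},r]$, and $e^{-8\xi}\ge1-\epsilon^2/8$.

The unperturbed graph realizes $\xi$. After the perturbation, each bridge resistance and each island's total weighted degree is a sum of at least $L$ independent bounded variables. By Hoeffding's inequality and a union bound, all of these sums are within a factor $1\pm L^{-1/4}$ of their means with probability tending to $1$. On this event the perturbed graph realizes $-\xi$.

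The perturbation changes each $p_i$ by a factor $1+O(\epsilon)$. Both claims now follow from Lemma 5 and Eqs. (5) and (15), as in the proof of Theorem 2(a). ∎
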